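# A Short Proof of the Beutler–Ross Theorem on Controlled Markov Chains with a Constraint

Claude

*Autonomous unpublished manuscript*

Beutler and Ross studied the maximization of the time-average reward of a controlled Markov chain under a bound on its time-average cost. In their model the state space is finite, the action space is compact metric, and the data are continuous in the action. One fixed state is accessible from all states under every simple (non-randomized stationary) policy. Under these assumptions we give a short, self-contained proof of their theorem: if some causal policy meets the bound, then a mixture of two simple policies is optimal among all causal policies that meet it. The two simple policies can be taken to differ in at most one state, and strict feasibility is not needed. The proof assigns to each state–action pair a vector of drift, cost and reward. The optimum is a point in the convex hull of these vectors, and the policy is read off from a single Carathéodory representation of that point.

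## I. INTRODUCTION

A controlled queue or communication link must often perform well in the long run while keeping its average use of some resource within a budget. Such a budget can make randomization necessary. Beutler and Ross [2, Theorem 4.4] showed that, for finitely many states, compact actions and an accessibility condition, it is enough to toss one biased coin at each epoch to decide between two simple policies. Their theorem assumes that the constraint is strictly feasible and excludes the unconstrained optimal simple policies. A note added in proof announces that one randomized state suffices.

The proof in [2] follows the solutions of the dynamic programming equation as a Lagrange multiplier varies. It needs their existence, uniqueness and compactness properties, and limits from both sides of a critical multiplier. Sennott [13] obtained a version for countably many states.

A shorter route uses the state–action frequencies of Manne [9] and Derman [6]. For finitely many actions these form a polytope, and Ross [12] bounded the amount of randomization by linear programming. See also [1] for countable models and [8] for a recent account of the polytope. Compact action spaces are covered by Borkar's convex analytic method [3–5], which also handles countably many states. That method gives the most economical proof known to us of the full theorem. It uses weak compactness of a set of occupation measures, the existence of an optimal extreme point, a theorem on extreme points under linear constraints (Dubins [7]; compare Winkler [14]), and an analysis of the policies belonging to such points.

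Here Carathéodory's theorem, applied to one set in Euclidean space, replaces all four steps. We form no set of occupation measures and characterize no extreme points. The existence proof also uses no multiplier, dynamic programming equation or linear programming theory. It gives the theorem of [2] together with the announced refinement, with the two assumptions on the constraint weakened to feasibility.

What we offer as new is this arrangement of the proof; the conclusion and the ingredients are known. The telescoping argument and the recovery of a policy from weights come from the frequency method [6, 9]. Counting actions against visited states is the idea behind [12], which is the closest earlier argument. Wolfe and Dantzig [15] treated transition rows as points of convex sets, and convex hulls of one-step expectations are used to bound time averages in network optimization [10]. That a boundary point needs one term fewer in Carathéodory's theorem is standard; it is used in the space of objectives in [8, Theorem 3].

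The rest of this section fixes the model. Section II recalls two textbook facts, with proofs. Section III bounds the reward of every feasible policy, and Section IV attains the bound. Section V, which the main proof does not need, describes how the solution depends on the budget.

The *state space* is $\mathbf S=\{0,1,\dots,N\}$, and the *action space* $\mathbf A$ is a non-empty compact metric space. Action $a$ in state $x$ yields a *reward* $C(x,a)$ and a *cost* $D(x,a)$, and leads to state $y$ with probability $P_{xy}(a)$. These real functions are continuous in $a$. We write $P_x(a)$ for the row vector $(P_{xy}(a))_{y\in\mathbf S}$, and $e_x$ for the unit row vector at $x$.

A *policy* $\mathbf u\in\mathbf U$ draws each action $A_k$ from a distribution depending measurably on $X_0,A_0,\dots,X_k$. Under any policy the states obey

$$P(X_{k+1}=y\mid X_0,A_0,\dots,X_k,A_k)=P_{X_ky}(A_k).\tag{1.1}$$

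A *simple* policy $\mathbf g\in\mathbf G$ always uses the action $g(x)$ in state $x$. A *mixed* policy $\mathbf f=q\mathbf g_1+(1-q)\mathbf g_2$, with $0\le q\le1$, follows $\mathbf g_1$ with probability $q$ and $\mathbf g_2$ otherwise, independently at each epoch. For a function $F$ on $\mathbf S\times\mathbf A$, put

$$F(x,\mathbf f)=qF(x,g_1(x))+(1-q)F(x,g_2(x)).$$

Under $\mathbf f$ the states form a Markov chain with matrix $\mathbf P(\mathbf f)=q\mathbf P(\mathbf g_1)+(1-q)\mathbf P(\mathbf g_2)$, where $\mathbf P(\mathbf g)$ has rows $P_x(g(x))$.

Let $E_{\mathbf u,x}$ denote expectation under $\mathbf u$ with $X_0=x$. The *average reward* and *average cost* are

$$R_x(\mathbf u)=\liminf_n\frac1n\sum_{k=0}^{n-1}E_{\mathbf u,x}C(X_k,A_k),\qquad K_x(\mathbf u)=\limsup_n\frac1n\sum_{k=0}^{n-1}E_{\mathbf u,x}D(X_k,A_k).\tag{1.2}$$

Given a budget $\alpha$, let $\mathbf U_0$ be the set of policies with $K_x(\mathbf u)\le\alpha$ for all $x$. A policy is *optimal* if it belongs to $\mathbf U_0$ and maximizes $R_x$ over $\mathbf U_0$ for every $x$. Sections III, IV and V take up the following questions in turn.

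*Question 1.1.* How much can a policy in $\mathbf U_0$ earn?

*Question 1.2.* How little randomization suffices to earn that much?

*Question 1.3.* How does the solution change with $\alpha$?

## II. PRELIMINARIES

Our only structural assumption is the accessibility hypothesis of [2].

**HYPOTHESIS 2.1.** *Under each simple policy, the chain started at any state reaches state $0$ with positive probability.*

It enters only through the following familiar fact about finite chains.

**LEMMA 2.2.** *Assume Hypothesis 2.1. Let $\mathbf f$ be a mixed policy and $\pi$ a probability vector with $\pi\mathbf P(\mathbf f)=\pi$. Then, for every $x$, both averages in (1.2) converge under $\mathbf f$, and*

$$R_x(\mathbf f)=\sum_y\pi_yC(y,\mathbf f),\qquad K_x(\mathbf f)=\sum_y\pi_yD(y,\mathbf f).$$

*Proof.* Write $\mathbf P=\mathbf P(\mathbf f)$. It suffices to show that $\pi^{(n)}=n^{-1}\sum_{k<n}e_x\mathbf P^k$ tends to $\pi$. Since $\pi^{(n)}\mathbf P-\pi^{(n)}\to0$, every limit point $\pi'$ is an invariant probability vector.

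Suppose $\sigma=\pi-\pi'\ne0$. Its positive and negative parts are both non-zero and satisfy $\sigma^\pm\mathbf P\ge\sigma^\pm$. Equality holds because the coordinate sums agree. Now $\mathbf P\ge\frac12\mathbf P(\mathbf g_i)$ for $i=1$ or $2$, so $0$ is accessible from every state under $\mathbf P$. Hence the invariant vectors $\sigma^+$ and $\sigma^-$ are both positive at $0$, which is impossible. ∎

The second fact is Carathéodory's theorem with its usual consequences (see [11, Sect. 17]).

**LEMMA 2.3.** *Let $V$ be the convex hull of a non-empty compact set $Z\subset\mathbb R^r$.*

(a) *Each point of $V$ is a convex combination, with strictly positive weights, of affinely independent points of $Z$.*

(b) *$V$ is compact and contains the mean of every random vector with values in $Z$.*

*Proof.* (a) Take a convex representation $\sum w_iz_i$ with the fewest terms, so that all $w_i>0$. Suppose $\sum t_iz_i=0$ and $\sum t_i=0$ with some $t_i>0$. Replacing $w_i$ by $w_i-st_i$, where $s=\min\{w_i/t_i:t_i>0\}$, removes a term. This is a contradiction.

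(b) By (a), $r+1$ terms always suffice. So $V$ is a continuous image of the product of $Z^{r+1}$ with a closed simplex, and is compact. If the mean of a $Z$-valued vector $Y$ lay outside $V$, some linear functional $\ell$ would satisfy $\ell(EY)>\max_V\ell\ge E\ell(Y)$, which is absurd. ∎

## III. CONVEX FORMULATION FOR OPTIMIZATION

To each state–action pair we attach its drift, cost and reward:

$$v(x,a)=\bigl(P_x(a)-e_x,\;D(x,a),\;C(x,a)\bigr)\in\mathbb R^{\mathbf S}\times\mathbb R\times\mathbb R.\tag{3.1}$$

Let $V$ be the convex hull of the compact set $v(\mathbf S\times\mathbf A)$, and let

$$W=\{(d,c):(0,d,c)\in V\}\tag{3.2}$$

be its section at zero drift. By Lemma 2.3, $W$ is a compact convex subset of the plane. It bounds the performance of every policy, because drift averages to zero over time.

**LEMMA 3.1.** *For every $\mathbf u\in\mathbf U$ and $x\in\mathbf S$ there is a point $(d,c)\in W$ with $d\le K_x(\mathbf u)$ and $c\ge R_x(\mathbf u)$.*

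*Proof.* By Lemma 2.3(b) and convexity, the averages

$$\frac1n\sum_{k=0}^{n-1}E_{\mathbf u,x}\,v(X_k,A_k)\tag{3.3}$$

lie in $V$, and a subsequence converges to some $(z,d,c)\in V$. By (1.1), $E_{\mathbf u,x}P_{X_k}(A_k)=E_{\mathbf u,x}e_{X_{k+1}}$. The drift component of (3.3) therefore telescopes to $n^{-1}(E_{\mathbf u,x}e_{X_n}-e_x)$, and so $z=0$. The two inequalities follow from (1.2). ∎

Suppose $\mathbf U_0$ is non-empty. Then the planar problem

$$\text{maximize } c\quad\text{subject to}\quad(d,c)\in W,\ \ d\le\alpha\tag{3.4}$$

has a non-empty compact feasible set, and hence a solution $(d^*,c^*)$. By Lemma 3.1,

$$R_x(\mathbf u)\le c^*\qquad\text{for all }\mathbf u\in\mathbf U_0,\ x\in\mathbf S.\tag{3.5}$$

## IV. THE OPTIMAL POLICY

It remains to turn the point $(d^*,c^*)$ into a policy.

**THEOREM 4.1.** *Assume Hypothesis 2.1, and let $\mathbf U_0$ be non-empty. Then there is an optimal mixed policy $\mathbf f=q\mathbf g_1+(1-q)\mathbf g_2$ in which the simple policies $\mathbf g_1$ and $\mathbf g_2$ differ in at most one state.*

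*Proof.* By Lemma 2.3(a), write

$$(0,d^*,c^*)=\sum_{i=1}^m w_i\,v(x_i,a_i),\qquad w_i>0,\quad\sum_iw_i=1,\tag{4.1}$$

with the $v(x_i,a_i)$ affinely independent. Put $\pi=\sum_iw_ie_{x_i}$. This is a probability vector whose support $T$ is the set of states occurring among the $x_i$. The drift component of (4.1) says that

$$\sum_iw_iP_{x_i}(a_i)=\pi.\tag{4.2}$$

We first count the terms. The summands in (4.2) are non-negative, so each $P_{x_i}(a_i)$ vanishes outside $T$. All the $v(x_i,a_i)$ therefore lie in the linear space

$$L=\Bigl\{(z,d,c):\ z_y=0\text{ for }y\notin T,\ \ \sum_yz_y=0\Bigr\},\qquad\dim L=|T|+1.$$

Affine independence gives $m\le|T|+2$. If $m=|T|+2$, these points span a simplex of full dimension in $L$. The point (4.1) is then in its interior relative to $L$, since all the weights are positive. Thus $(0,d^*,c^*+\varepsilon)\in V$ for small $\varepsilon>0$, contrary to the maximality of $c^*$. Hence

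$$m\le|T|+1.\tag{4.3}$$

So each state of $T$ occurs exactly once in the list $x_1,\dots,x_m$, except that one state may occur twice.

Now define $\mathbf f$. In a state $x\in T$, use action $a_i$ with probability $w_i/\pi_x$ for each $i$ with $x_i=x$. Outside $T$, use any fixed action. This policy chooses between two actions in at most one state and is deterministic elsewhere, so it has the stated form. For every function $F$ on $\mathbf S\times\mathbf A$,

$$\sum_x\pi_xF(x,\mathbf f)=\sum_iw_iF(x_i,a_i).\tag{4.4}$$

With $F(x,a)=P_{xy}(a)$, equations (4.4) and (4.2) give $\pi\mathbf P(\mathbf f)=\pi$. With $F=D$ and $F=C$, Lemma 2.2 and (4.1) then give

$$K_x(\mathbf f)=d^*\le\alpha,\qquad R_x(\mathbf f)=c^*\qquad\text{for all }x\in\mathbf S.$$

By (3.5), $\mathbf f$ is optimal. ∎

*Remark 4.2.* Hypothesis 4.1 of [2] requires a simple policy with average cost below $\alpha$, so it makes $\mathbf U_0$ non-empty. Theorem 4.1 therefore contains [2, Theorem 4.4]. It also contains the broader assertion in the abstract of [2] and the refinement in the note added in proof.

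## V. OTHER CONSTRAINT LEVELS

The same construction settles the cases distinguished in [2, Sect. V]. Draw $W$ with cost horizontal and reward vertical; it is non-empty by Lemma 3.1. Let $\alpha_0$ be the least cost coordinate in $W$, and let $(\alpha_1,c_1)$ be the leftmost of the highest points of $W$.

**THEOREM 5.1.** *Assume Hypothesis 2.1.*

(a) *$\mathbf U_0$ is non-empty if and only if $\alpha\ge\alpha_0$. Moreover, $\alpha_0=\min_{\mathbf g\in\mathbf G}K_x(\mathbf g)$ for every $x$.*

(b) *If $\alpha=\alpha_0$ or $\alpha\ge\alpha_1$, some simple policy is optimal.*

(c) *If $\alpha_0<\alpha<\alpha_1$, the policy constructed in Theorem 4.1 has average cost exactly $\alpha$. For some $\lambda>0$ it also maximizes, over all of $\mathbf U$ and from every state, the average reward with $C-\lambda D$ in place of $C$.*

*Proof.* Lemma 3.1 gives $K_x(\mathbf u)\ge\alpha_0$ for all $\mathbf u$ and $x$. Conversely, if $\alpha\ge\alpha_0$ then (3.4) has a solution, and the construction of Section IV turns any solution into an optimal policy $\mathbf f\in\mathbf U_0$. This proves the first claim of (a). The second follows from (b) with $\alpha=\alpha_0$.

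For (b), suppose that $m=|T|+1$ in (4.1). The differences of the points $v(x_i,a_i)$ then span a hyperplane of $L$. This hyperplane meets the two-dimensional subspace $\{z=0\}$ in a non-zero vector $(0,\delta,\kappa)$. Since the weights are positive, both points $(d^*,c^*)\pm\varepsilon(\delta,\kappa)$ lie in $W$ for small $\varepsilon>0$.

If $\alpha=\alpha_0$, however, $(d^*,c^*)$ is the highest of the leftmost points of $W$. If $\alpha\ge\alpha_1$, we may take it to be $(\alpha_1,c_1)$. Neither is the midpoint of two distinct points of $W$. In both cases, then, $m=|T|$ and $\mathbf f$ is simple.

In (c) we have $d^*<\alpha_1$, so $c^*<c_1$. If $d^*<\alpha$, a short step toward $(\alpha_1,c_1)$ would improve on the solution of (3.4). Hence $d^*=\alpha$. The concave function $d\mapsto\max\{c:(d,c)\in W\}$ has a supporting line at the interior point $\alpha$ of its domain. Its slope $\lambda$ satisfies

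$$c-\lambda d\le c^*-\lambda\alpha\qquad\text{for all }(d,c)\in W,\tag{5.1}$$

and substituting $(\alpha_1,c_1)$ shows that $\lambda>0$. For any policy and initial state, the expected averages of $C-\lambda D$ converge, along the subsequence chosen in Lemma 3.1, to $c-\lambda d$ with $(d,c)\in W$. Their lower limit is thus at most $c^*-\lambda\alpha$. The policy $\mathbf f$ attains this value by Lemma 2.2. ∎

Hypothesis 4.1 of [2] falls under case (c). Strict feasibility gives $\alpha_0<\alpha$. The simple policy realizing $(\alpha_1,c_1)$ is an unconstrained optimum, so that hypothesis also gives $\alpha<\alpha_1$. The multiplier and the tightness of the constraint are thus recovered after existence has been proved. The case $\alpha=\alpha_0$ is the one left undecided at the end of [2]; part (b) shows that no feasible causal policy then earns more than the best feasible simple one.

## REFERENCES

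1. E. Altman and A. Shwartz, Markov decision problems and state-action frequencies, *SIAM J. Control Optim.* **29** (1991), 786–809.
2. F. J. Beutler and K. W. Ross, Optimal policies for controlled Markov chains with a constraint, *J. Math. Anal. Appl.* **112** (1985), 236–252.
3. V. S. Borkar, Controlled Markov chains with constraints, *Sādhanā* **15** (1990), 405–413.
4. V. S. Borkar, Ergodic control of Markov chains with constraints—the general case, *SIAM J. Control Optim.* **32** (1994), 176–186.
5. V. S. Borkar, Convex analytic methods in Markov decision processes, *in* "Handbook of Markov Decision Processes" (E. A. Feinberg and A. Shwartz, Eds.), pp. 347–375, Kluwer, Boston, 2002.
6. C. Derman, "Finite State Markovian Decision Processes," Academic Press, New York, 1970.
7. L. E. Dubins, On extreme points of convex sets, *J. Math. Anal. Appl.* **5** (1962), 237–244.
8. J. Luo and N. Pappas, Computing the exact Pareto front in average-cost multi-objective Markov decision processes, arXiv:2604.02196, 2026.
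9. A. S. Manne, Linear programming and sequential decisions, *Management Sci.* **6** (1960), 259–267.
10. M. J. Neely, "Stochastic Network Optimization with Application to Communication and Queueing Systems," Morgan & Claypool, 2010.
11. R. T. Rockafellar, "Convex Analysis," Princeton Univ. Press, Princeton, N.J., 1970.
12. K. W. Ross, Randomized and past-dependent policies for Markov decision processes with multiple constraints, *Oper. Res.* **37** (1989), 474–477.
13. L. I. Sennott, Constrained average cost Markov decision chains, *Probab. Engrg. Inform. Sci.* **7** (1993), 69–83.
14. G. Winkler, Extreme points of moment sets, *Math. Oper. Res.* **13** (1988), 581–587.
15. P. Wolfe and G. B. Dantzig, Linear programming in a Markov chain, *Oper. Res.* **10** (1962), 702–710.
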